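# The time needed for reinforcement learning in extensive form games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laslier and Walliser proved that cumulative proportional reinforcement (CPR) of actions learns the subgame perfect path of every generic perfect information game with positive payoffs. This paper determines how long it can take. Fix a common initial valuation, a positive payoff interval, a bound on the number of actions per node, and a margin for the backward induction comparisons. The worst-case learning time in games with $d$ decision nodes is then $\exp(\Theta(\lambda^d))$, for an explicit $\lambda>1$. It is attained by a two-player centipede in which the equilibrium gives both players their best payoff. In that game, the logarithm of the learning time divided by $\lambda^d$ has a positive random limit. If zero payoffs are allowed, the worst case becomes a tower of $d+O(1)$ exponentials.

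**Key Words:** centipede game, learning time, lower bound, Polya process, reinforcement, subgame perfect equilibrium.

## 1 Introduction

Laslier and Walliser (2002, henceforth LW) carried the CPR rule of Laslier, Topol and Walliser (2001) over to game trees. Under their action-based rule (a-CPR), each node acts as an urn, and each action taken is reinforced by the payoff that its owner finally receives. For generic games with positive payoffs, they proved that almost surely every node is visited infinitely often and the probability of the subgame perfect equilibrium (SPE) path tends to 1. Neither statement comes with a time bound.

The present paper finds how far these statements can be made quantitative. The main example is a line of $d$ nodes at which two players alternately stop or continue. A player who stops gets 2 and her opponent gets 1. If nobody stops, both get 3. The SPE is to continue throughout. Yet its path is first played around period $\exp(V2^d)$, and it becomes likely only around period $\exp(W4^d)$, where $V$ and $W$ are positive random variables (Theorem 2). An arbitrarily small perturbation makes the game generic and preserves the lower bounds (Corollary 1).

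The example is extremal. Among games with the same number of nodes, the same payoff range and margin, and boundedly many actions per node, none is slower except by a constant factor in the exponent (Theorem 1). With common interests, the time is at most exponential in $d$ (Claim 1). On the other hand, subtracting 1 from every payoff of the example turns the time into a tower of $d-O(1)$ exponentials. This height is optimal, up to an additive constant, for nonnegative payoffs (Theorem 3).

Other convergence theorems for valuation rules on trees are due to Jehiel and Samet (2002) and to Pak and Xu (2016). Beggs (2005) studies cumulative reinforcement in normal form games. We know of no earlier bound, in either direction, on the learning time of the a-CPR process in terms of the size of the tree.

The closest lower bounds concern other algorithms. Coquelin and Munos (2007), with corrections and extensions by Orseau and Munos (2024), obtain tower and doubly exponential bounds for variants of Monte Carlo tree search on a one-player chain. Li, Wei, Chi and Chen (2021) obtain a bound doubly exponential in the horizon for softmax policy gradient. The idea of a chain in which each link amplifies the delay of the next comes from these works. The inertia of cumulative payoffs also drives the lower bounds of Anagnostides, Panageas, Patris and Sandholm (2026) in potential games.

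Those bounds are for deterministic dynamics. Here the process is random, and the proof obtains the initial delay from its own fluctuations. The growth rate of the delay is then identified exactly and matched by an upper bound over all trees. The main tool is the exponential embedding of urns of Athreya and Karlin (1968), in the form due to Rubin (see Davis, 1990).

## 2 Game and learning assumptions

Consider a finite perfect information game without chance moves, with any number of players and $d$ decision nodes. Each decision node has between 2 and $m$ actions. An action is identified with the node to which it leads. Write $|n|$ for the distance from the root to $n$, $G(n)$ for the subgame at $n$, and $z(n)$ for its SPE terminal node. The SPE action at $n$ is $n^*$. For an action $n'$ at $n$, let $u(n')$ be the payoff at $z(n')$ of the player who moves at $n$.

Fix $0<a<b<c$ and put
$$g=\frac1b-\frac1c,\qquad \lambda=\frac{1/a-1/c}{g}=\frac{b(c-a)}{a(c-b)},\qquad \mu=\frac ba,\qquad \gamma=ag .$$
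Then $\lambda>\mu>1$ and $0<\gamma<1$. The class $\mathcal G_d$ consists of the games whose payoffs lie in $[a,c]$ and which satisfy the margin condition
$$\frac1{u(n')}-\frac1{u(n^*)}\ge g\quad\text{for every node } n \text{ and every action } n'\ne n^* \text{ at } n. \tag{1}$$
A game is *generic* if no player receives the same payoff at two terminal nodes. Every generic game with positive payoffs belongs to such a class, with $b$ close enough to $c$.

The game is repeated, and all players follow the a-CPR rule:

- the valuation of an action is 1 plus the total payoff its owner has received in the periods when it was used;
- at each node reached, an action is drawn with probability proportional to its valuation.

Any other fixed common initial valuation reduces to 1 by rescaling payoffs, which changes neither $\lambda$ nor $\mu$.

Let $q_t$ be the probability, given the first $t$ periods, that the next play follows the SPE path. Fix $\varepsilon\in(0,1/2)$. Call $H$ the first period in which the SPE path is played, and define
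$$T^-=\min\{t\ge1: q_t\ge\varepsilon\},\qquad T^+=\min\{t\ge1: q_s\ge1-\varepsilon\text{ for all }s\ge t\}.$$
Thus $T^-\le T^+$. The letter $\kappa$ denotes positive constants which depend only on $a,b,c,m,\varepsilon$ and may change from line to line.

**Clocks.** The valuations in $G(n)$ change only when $n$ is visited. The successive plays of $G(n)$ can therefore be constructed from the leaves upward. Suppose they have been constructed for each action $n'$ at $n$. Let $r_1,r_2,\dots$ be the payoffs of the mover at $n$ in the successive plays of $G(n')$, and let $\bar r_j$ be the average of the first $j$ of them. Attach to $n'$ new independent exponential variables $E_1,E_2,\dots$ of mean 1, and set
$$w_j=\frac1{1+r_1+\dots+r_{j-1}},\qquad \tau_{n'}(k)=\sum_{j\le k}E_jw_j,\qquad F_{n'}(k)=\sum_{j\le k}\frac1{j\,\bar r_j}.$$
The clock of $n'$ rings at the times $\tau_{n'}(1),\tau_{n'}(2),\dots$. List the rings of all the actions at $n$ in increasing order. The $k$-th visit to $n$ uses the action of the $k$-th ring, followed by the first unused play of the corresponding subgame.

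Each clock runs at a rate equal to the current valuation of its action. By the memoryless property, this construction produces the a-CPR process.

Define the *noise* at $n$ by
$$\zeta_n=1+\max_{n'}\ \sup_{k\ge1}\ k^{-2/3}\,|E_1+\dots+E_k-k|,$$
where the maximum is over the actions at $n$. The noises of different nodes are independent. The eighth moment of $E_1+\dots+E_k-k$ is $O(k^4)$ and $\sum k^{4-16/3}<\infty$, so $\mathbb E\zeta_n^8\le\kappa$.

**Lemma 1** *In a game of $\mathcal G_d$, every action $n'$ at $n$ satisfies $|\tau_{n'}(k)-F_{n'}(k)|\le\kappa\zeta_n$ for all $k$. If $n'$ is used $k'\ge1$ times in the first $k$ visits to $n$, and $n''$ is another action at $n$, then $\tau_{n'}(k')<\tau_{n''}(k)$, and hence*
$$F_{n'}(k')\le F_{n''}(k)+\kappa\zeta_n. \tag{2}$$

**Proof.** The sequence $w_j$ is nonincreasing, so summation by parts gives
$$\Big|\tau_{n'}(k)-\sum_{j\le k}w_j\Big|\le\zeta_n\sum_{j\le k}\big(j^{2/3}-(j-1)^{2/3}\big)w_j\le\zeta_n\sum_{j\le k}j^{-1/3}w_j. \tag{3}$$
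Since payoffs lie in $[a,c]$, we have $w_j\le\kappa/j$ and $|w_j-1/(j\bar r_j)|\le\kappa/j^2$. This proves the first assertion. For the second, $n''$ is used fewer than $k$ times in the first $k$ visits, so its $k$-th ring comes after all of them. **QED**

**Lags.** Let $\mathrm{err}_n(k)$ be the number of the first $k$ plays of $G(n)$ that do not end at $z(n)$. The *lag* $L_n$ is the least $L\ge0$ such that
$$\mathrm{err}_n(k)/k\le(e^L/k)^\gamma\quad\text{for all }k\ge1,$$
with $L_n=\infty$ if there is none. Terminal nodes have lag 0.

For any action $n'$, we have $|\bar r_j-u(n')|\le c\,\mathrm{err}_{n'}(j)/j$. Since $1/a-1/c=\lambda g$, it follows that
$$\Big|\frac1{\bar r_j}-\frac1{u(n')}\Big|\le\min\big\{\lambda g,\ \kappa(e^{L_{n'}}/j)^\gamma\big\}. \tag{4}$$
Divide by $j$ and sum, using the first bound for $j\le e^{L_{n'}}$ and the second for larger $j$. This yields
$$\Big|F_{n'}(k)-\frac{\log k}{u(n')}\Big|\le\lambda gL_{n'}+\kappa. \tag{5}$$

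**Lemma 2** *In a game of $\mathcal G_d$, $\log T^+\le L_{\rm root}+\log d+\kappa$.*

**Proof.** After $t$ periods, each action on the SPE path has valuation at least $a(t-\mathrm{err}_{\rm root}(t))$. The actions that leave this path have total valuation at most $dm+c\,\mathrm{err}_{\rm root}(t)$. Hence
$$1-q_t\le\frac{dm+c\,\mathrm{err}_{\rm root}(t)}{a\,(t-\mathrm{err}_{\rm root}(t))}.$$
The right side is at most $\varepsilon$ for all $t\ge\kappa d\,e^{L_{\rm root}}$. **QED**

## 3 Common vs conflicting interests

When all players have the same payoffs, delays at successive nodes only add up on the logarithmic scale.

**Claim 1** *In a game of $\mathcal G_d$ where all players have the same payoff function, $\mathbb E\log T^+\le\kappa d$.*

**Proof.** Let $u^*$ be the SPE payoff. Consider a decision node $n$ other than the root, and let $\sigma_n(k)$ be the time of the $k$-th ring among all its clocks. The waiting times between these rings, each multiplied by the current total valuation at $n$, are independent exponential variables of mean 1. That total valuation equals the number of actions at $n$ plus the payoff accumulated in $G(n)$.

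Because payoffs are common, the proof of Lemma 1 gives $\sigma_n(k)\ge F_n(k)-\kappa\zeta'_n$ for all $k$, with $\mathbb E\zeta'_n\le\kappa$. Since $\sigma_n(k)\le\tau_{n^*}(k)$, we obtain
$$F_n(k)\le F_{n^*}(k)+\kappa(\zeta_n+\zeta_n').$$
Sum these inequalities along the SPE path, at whose terminal node $F(k)\le(1+\log k)/u^*$. Together with (2), this gives a random variable $\Xi\ge0$, with $\mathbb E\Xi\le\kappa d$, such that any action $n'$ leaving the path and used $k'\ge1$ times in the first $t$ periods satisfies
$$F_{n'}(k')\le(\log t)/u^*+\Xi .$$

No terminal node of $G(n')$ pays more than $u(n')$, so (1) gives $F_{n'}(k')\ge(1/u^*+g)\log k'$. As $1/u^*+g\le1/a$, it follows that $\log(t/k')\ge\gamma\log t-a\Xi$. Summing over $n'$ gives $\mathrm{err}_{\rm root}(t)\le dm\,e^{a\Xi}t^{1-\gamma}$, and Lemma 2 concludes. **QED**

Now introduce a conflict. The *centipede* $\Gamma_d$ has decision nodes $d,d-1,\dots,1$, with root $d$. Player 1 moves at odd nodes and player 2 at even nodes. At node $j$, the mover either stops ($S$) or continues ($C$) to node $j-1$. Node 0 is terminal. The payoffs are:

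| Outcome | Player 1 | Player 2 |
|---|---|---|
| Player 1 stops | $b$ | $a$ |
| Player 2 stops | $a$ | $b$ |
| Node 0 is reached | $c$ | $c$ |

This game belongs to $\mathcal G_d$. Its unique SPE is to continue everywhere, and this is a strict Nash equilibrium. The players disagree only about who should stop if somebody does.

Here is an informal account of the delay, for $(a,b,c)=(1,2,3)$. Suppose that the next node almost always stops during its first $e^\ell$ visits, and that play from it almost always reaches node 0 afterwards. By Lemma 1, the clock of $S$ needs time about $y/2$ to ring $e^y$ times. For $y>\ell$, the clock of $C$ needs time about $\ell+(y-\ell)/3$. It catches up only at $y=4\ell$, so each node raises the learning time to the fourth power. The next section proves that such a delay arises spontaneously and survives the noise.

## 4 Convergence times

The first result bounds the learning time in every game.

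**Theorem 1** *In every game of $\mathcal G_d$,*
$$\mathbb E\log T^+\le\kappa\sum_n\lambda^{|n|}\le\kappa\,\frac{\lambda^d-1}{\lambda-1},$$
*where the sum is over decision nodes. Almost surely, only $O(t^{1-\gamma})$ of the first $t$ plays leave the SPE path.*

**Proof.** We show by backward induction that the lags are finite and satisfy
$$L_n\le\lambda\sum_{n'}L_{n'}+\kappa\zeta_n, \tag{6}$$
where the sum is over the actions at $n$.

Suppose $n'\ne n^*$ is used $k'\ge1$ times in the first $k$ visits to $n$. By (2) and (5),
$$\frac{\log k'}{u(n')}\le\frac{\log k}{u(n^*)}+\lambda g(L_{n'}+L_{n^*})+\kappa\zeta_n .$$
Using (1), we get
$$\frac{\log(k/k')}a\ge\frac{\log(k/k')}{u(n')}\ge g\log k-\lambda g(L_{n'}+L_{n^*})-\kappa\zeta_n .$$
Hence $k'\le k^{1-\gamma}\exp\big(\gamma\lambda(L_{n'}+L_{n^*})+\kappa\zeta_n\big)$. Now $\mathrm{err}_n(k)$ is at most the sum of these counts $k'$ plus $\mathrm{err}_{n^*}(k)$. There are at most $m$ terms and $\lambda>1$, so (6) follows.

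Iterating (6) gives $L_{\rm root}\le\kappa\sum_n\lambda^{|n|}\zeta_n$. This proves the almost sure statement and, with Lemma 2, the first inequality. For the second, list the decision nodes by increasing depth: the $j$-th has depth at most $j-1$. **QED**

We turn to the centipede. Since $\Gamma_d$ is a subgame of $\Gamma_{d+1}$, the clock construction defines the processes of all these games on one probability space. The families of exponential variables attached to the nodes $1,2,\dots$ are independent and identically distributed.

Let $C_d(k)$ be the number of continuations in the first $k$ visits to node $d$. Write $\tau^C_d,F^C_d$ and $\tau^S_d,F^S_d$ for the functions attached to its two actions. Note that $|F_d^S(k)-(\log k)/b|\le1/b$.

For $0\le x\le\ell$, let $\Phi_{x,\ell}$ be the continuous function that vanishes at 0 and has slope $1/b$ on $[0,x]$, slope $1/a$ on $[x,\ell]$, and slope $1/c$ on $[\ell,\infty)$. Put $\theta=\min\{1-a/b,\gamma\}$. The next lemma converts a slow clock into rare continuations.

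**Lemma 3** *Let $s\ge0$ and suppose that $F^C_d(k)\ge\Phi_{x,\ell}(\log k)-s$ for all $k$. Then, whenever $C_d(k)\ge1$,*
$$\Phi_{x,\ell}(\log C_d(k))\le(\log k)/b+s+\kappa\zeta_d. \tag{7}$$
*Moreover, with $\ell^*=x+\lambda(\ell-x)$, for all $k$ such that $y=\log k\in[x,\ell^*]$,*
$$C_d(k)/k\le\exp\big(-\theta\min\{y-x,\ \ell^*-y\}+\kappa(s+\zeta_d)\big). \tag{8}$$

**Proof.** Inequality (7) follows from (2). For (8) we may assume $C_d(k)\ge1$. All slopes of $\Phi=\Phi_{x,\ell}$ are at most $1/a$, so
$$\frac{y-\log C_d(k)}a\ge\Phi(y)-\Phi(\log C_d(k))\ge\Phi(y)-\frac yb-s-\kappa\zeta_d .$$
For $y\ge x$, the definition of $\Phi$ gives
$$\Phi(y)-y/b=\min\{(1/a-1/b)(y-x),\ g(\ell^*-y)\}.$$
Multiplying by $a$ proves (8). **QED**

Fix a node $J$. Say that a node $d\ge J$ is *$(x,\eta,\ell)$-blocked* if:

- (B1) none of the first $\lfloor e^\eta\rfloor$ plays of $\Gamma_d$ continues at node $J$;
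- (B2) $C_d(k)/k\le\exp(-\theta\min\{y-x,\ell-y\})$ whenever $y=\log k\in[x,\ell]$.

Blocking propagates toward the root and is amplified on the way.

**Lemma 4** *There is a constant $\kappa_0$, depending only on $a,b,c$, with the following property. If node $d$ is $(x,\eta,\ell)$-blocked with $0\le x\le\eta\le\ell$, and $\xi\ge\kappa_0\zeta_{d+1}$, then node $d+1$ is*
$$\big(x+\xi,\ \ x+\mu(\eta-x)-\xi,\ \ x+\lambda(\ell-x)-\xi\big)\text{-blocked}.$$

**Proof.** Consider the average payoff $\bar r_j$ of action $C$ at node $d+1$.

- If $j\le e^x$, node 0 has not been reached, by (B1). Hence $1/\bar r_j\ge1/b$.
- If $e^x<j\le e^\ell$, recall that the mover at $d+1$ receives $a$ whenever node $d$ stops. Hence $\bar r_j\le a+c\,C_d(j)/j$, and $1/\bar r_j\ge1/a-\kappa C_d(j)/j$.
- If $j>e^\ell$, then $1/\bar r_j\ge1/c$.

By (B2),
$$\sum_{e^x<j\le e^\ell}\frac{C_d(j)}{j^2}\le\sum_{e^x<j\le e^\ell}\frac{(e^x/j)^\theta+(j/e^\ell)^\theta}{j}\le\kappa .$$
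Therefore $F^C_{d+1}(k)\ge\Phi_{x,\ell}(\log k)-\kappa$ for all $k$, and Lemma 3 applies at node $d+1$ with $s=\kappa$. For $\kappa_0$ large enough, (8) gives the new (B2).

If $C_{d+1}(k)>e^\eta$, then (7) gives
$$\log k>b\,\Phi_{x,\ell}(\eta)-\kappa\zeta_{d+1}\ge x+\mu(\eta-x)-\xi .$$
So, within the range of the new (B1), at most $e^\eta$ plays reach node $d$. None of them continues at $J$. **QED**

The main result gives the exact asymptotics of the three times $H_d,T_d^-,T_d^+$ of $\Gamma_d$.

**Theorem 2** *Let $0<a<b<c$. There are random variables $V$ and $W$, almost surely positive and finite and not depending on $\varepsilon$, such that, almost surely on the space constructed above,*
$$\lim_{d\to\infty}\frac{\log H_d}{\mu^d}=V,\qquad \lim_{d\to\infty}\frac{\log T_d^-}{\lambda^d}=\lim_{d\to\infty}\frac{\log T_d^+}{\lambda^d}=W .$$

**Proof.** *Step 1: definition of the limits.* By (6),
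$$L_{d+1}\le\lambda L_d+\kappa\zeta_{d+1}.$$
Node $d+1$ stops $H_{d+1}-H_d$ times before its $H_d$-th continuation. If this number is positive, then $\tau^S_{d+1}(H_{d+1}-H_d)<\tau^C_{d+1}(H_d)$. Since $F^C_{d+1}(k)\le(1+\log k)/a$, Lemma 1 gives in all cases
$$\log H_{d+1}\le\mu\log H_d+\kappa\zeta_{d+1}.$$
Almost surely $\sum_d\zeta_d\mu^{-d}<\infty$; in particular $\zeta_d=o(\lambda^d)$. A nonnegative sequence whose upward increments are summable has a finite limit. We may therefore define
$$V=\lim\mu^{-d}\log H_d,\qquad W=\lim\lambda^{-d}L_d .$$
By Lemma 2,
$$\limsup\lambda^{-d}\log T_d^+\le W. \tag{9}$$

*Step 2: the limits are positive.* Choose $B$ such that $\sum_{i\ge1}\mathbb P(\zeta_1>Bi)<1$, and put $\xi_i=\kappa_0Bi$. Choose an integer $N$ with
$$\log N\ge1+2\sum_{i\ge1}\mu^{-i}\xi_i .$$
Let $A_J$ be the event that node $J$ stops at each of its first $N$ visits and that $\zeta_{J+i}\le Bi$ for all $i\ge1$.

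The first requirement reads $\tau_J^S(N)<\tau_J^C(1)$. It involves only the exponential variables of node $J$, because $S$ always pays $b$ and $C$ has not yet been reinforced. It has positive probability and is independent of the second requirement. Thus $\mathbb P(A_J)>0$. The events $A_J$ are the shifts of one event of an i.i.d. sequence, so by the ergodic theorem infinitely many of them occur almost surely. Fix a $J$ such that $A_J$ occurs and $2^{1-J}<\varepsilon$.

Node $J$ is $(x_0,\eta_0,\ell_0)$-blocked, with $x_0=0$ and $\eta_0=\ell_0=\log N$. Define $x_i=x_{i-1}+\xi_i$ and
$$\eta_i-x_i=\mu(\eta_{i-1}-x_{i-1})-2\xi_i,\qquad \ell_i-x_i=\lambda(\ell_{i-1}-x_{i-1})-2\xi_i .$$
The choice of $N$ and the inequality $\lambda>\mu$ give
$$\eta_i-x_i\ge\mu^i,\qquad \ell_i-x_i\ge\lambda^i,\qquad \eta_i\le\ell_i .$$
By Lemma 4 and induction, node $d=J+i$ is $(x_i,\eta_i,\ell_i)$-blocked for every $i$. In particular $\log H_d\ge\mu^{d-J}$, so $V>0$.

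Now consider $q_t$ in $\Gamma_d$. If $\log t\le\eta_i$, the nodes $J-1,\dots,1$ have never been visited, so $q_t\le2^{1-J}<\varepsilon$. For every $t$, $q_t$ is at most the probability of continuing at the root, so
$$q_t\le\frac{1+c\,C_d(t)}{at}. \tag{10}$$
By (B2), the right side tends to 0 as $i\to\infty$, uniformly for $\eta_i\le\log t\le\ell_i/2$. Hence
$$\liminf\lambda^{-d}\log T_d^-\ge\lambda^{-J}/2>0. \tag{11}$$
With (9), this shows that $W>0$.

*Step 3: $T^-$ and $T^+$ have the same limit.* The lag can keep growing by the full factor $\lambda$ only if the clock of $C$ is nearly as slow as possible over the whole range $\log k\le L_d$. To prove this, consider action $C$ at node $d+1$ and put
$$R(k)=\sum_{j\le k}\frac1j\Big(\frac1{\bar r_j}-\frac1c\Big).$$
The terms are nonnegative, and (4) gives
$$R(\infty)-R(k)\le\lambda g\max\{L_d-\log k,\,0\}+\kappa. \tag{12}$$

If node $d+1$ stops $k'\ge1$ times in its first $k$ visits, then (2) gives
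$$(\log k')/b\le(\log k)/c+R(\infty)+\kappa\zeta_{d+1}.$$
As in the proof of Theorem 1, it follows that $k'\le k^{1-\gamma}\exp(aR(\infty)+\kappa\zeta_{d+1})$. Since $\mathrm{err}_{d+1}(k)\le k'+\mathrm{err}_d(k)$,
$$L_{d+1}\le\max\{L_d,\ R(\infty)/g\}+\kappa\zeta_{d+1}.$$
But $L_d\sim W\lambda^d$ with $W>0$ and $\lambda>1$. For large $d$ the maximum must therefore be its second term, and $R(\infty)\ge\lambda gL_d-o(\lambda^d)$. By (12), uniformly in $k$,
$$F^C_{d+1}(k)\ge\frac{\log k}c+\lambda g\min\{\log k,L_d\}-o(\lambda^d)=\Phi_{0,L_d}(\log k)-o(\lambda^d).$$

Apply (8) with $x=0$, $\ell=L_d$ and $s=o(\lambda^d)$, and then (10). For every $\rho>0$, we find that $q_t\to0$ in $\Gamma_{d+1}$, uniformly for
$$\rho\lambda^{d+1}\le\log t\le(W-\rho)\lambda^{d+1}.$$
If $\rho<\lambda^{-J}/2$ and $d$ is large, (11) shows that $q_t<\varepsilon$ in all earlier periods too. Hence $\liminf\lambda^{-d}\log T^-_d\ge W-\rho$. Letting $\rho\to0$ and using (9) completes the proof. **QED**

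In $\Gamma_d$, a tie for one player is a tie for both, as allowed in footnote 1 of LW. The lower bounds also hold under their strict genericity assumption.

**Corollary 1** *For every $p<1$ there is $w>0$ such that, for all large $d$, some generic two-player game of $\mathcal G_d$ satisfies*
$$\mathbb P\big(H>\exp(w\mu^d)\ \text{ and }\ T^->\exp(w\lambda^d)\big)>p .$$
*Consequently, the supremum of $\mathbb E\log T^+$ over the generic games of $\mathcal G_d$ is of exact order $\lambda^d$.*

**Proof.** By Theorem 2, the inequality holds in $\Gamma_d$ for small $w$ and all large $d$. Fix such a $d$. The event is a finite union of histories of a fixed length, selected by conditions on the paths played and by strict inequalities $q_t<\varepsilon$. The probability of each history, and the values of $q_t$ along it, are continuous in the payoffs. The inequality therefore survives small perturbations.

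Lower the stoppers' payoffs and raise their opponents' payoffs by small distinct amounts. The resulting game is generic and remains in $\mathcal G_d$. Theorem 1 gives the matching upper bound. **QED**

Since $\lambda>1$ whenever $0<a<b<c$, no fixed strictly increasing transformation of the payoffs into positive reinforcements removes the double exponential.

## A Appendix

The base $\lambda$ tends to infinity as $a$ tends to 0. This appendix treats the limiting case. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=e^{\mathrm{tow}(i)}$.

**Theorem 3** *Fix $m$, $\varepsilon$, $0<b<c$, $0<\delta\le c$ and $p<1$. There is an integer $D$, depending only on these parameters, with the following properties.*

*(i) Consider a game with $d$ decision nodes, at most $m$ actions per node, payoffs in $[0,c]$, and $u(n^*)-u(n')\ge\delta$ for every node $n$ and action $n'\neq n^*$ at $n$. Then $\mathbb P(T^+\le\mathrm{tow}(d+D))>p$.*

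*(ii) For $d\ge D$, the centipede $\Gamma_d$ with $a=0$ satisfies $\mathbb P(\min\{H,T^-\}>\mathrm{tow}(d-D))>p$. So do some generic games with strictly positive payoffs, arbitrarily close to it.*

**Proof.** The clock construction, inequality (3) and the comparison $\tau_{n'}(k')<\tau_{n''}(k)$ remain valid for nonnegative payoffs. In this proof, constants depend only on the parameters of the theorem.

(i) Define the lags with the exponent $\gamma=\delta/(2c)$. Consider a node $n$ whose actions have finite lags, and let $Y$ be the largest of them. Put $u^*=u(n^*)\ge\delta$.

For action $n^*$ and $j\ge2^{1/\gamma}e^Y$, we have $\bar r_j\ge u^*(1-(e^Y/j)^\gamma)$, and therefore
$$w_{j+1}\le\frac{1+2(e^Y/j)^\gamma}{j\,u^*}.$$
The earlier weights are at most 1. By (3),
$$\tau_{n^*}(k)\le(\log k)/u^*+\kappa\zeta_ne^Y .$$

For another action $n'$, put $u^\circ=u^*-\delta/2$ and replace each $r_j$ by $\max\{r_j,u^\circ\}$. This can only decrease $\tau_{n'}$. The new payoffs lie in $[\delta/2,c]$ and equal $u^\circ$ whenever $z(n')$ is reached. The arguments for Lemma 1 and (5) then give
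$$\tau_{n'}(k')\ge(\log k')/u^\circ-\kappa(Y+\zeta_n).$$
Since $u^\circ/u^*\le1-\gamma$, action $n'$ is used at most $k^{1-\gamma}\exp(\kappa\zeta_ne^Y)$ times in the first $k$ visits. Hence $L_n\le\kappa_1\zeta_ne^Y$ for a constant $\kappa_1$.

List the decision nodes as $n_1,\dots,n_d$, with descendants before ancestors. The noises have bounded second moments. For a large constant $Z\ge3$, the event that $\kappa_1\zeta_{n_j}\le Zj$ for all $j$ therefore has probability greater than $p$.

Put $Y_0=0$, $Y_j=\max_{i\le j}L_{n_i}$ and $U_j=Y_j+\log(2Z(j+1))$. On that event $Y_j\le Zj\,e^{Y_{j-1}}$, and so
$$e^{U_{j-1}}=2Zj\,e^{Y_{j-1}}\ge Y_j+Zj\ge U_j .$$
Every mover on the SPE path receives at least $\delta$ at its end, so the proof of Lemma 2 applies with $\delta$ in place of $a$. For $Z$ large it gives $\log T^+\le U_d$. Thus $T^+$ is at most the result of exponentiating the constant $U_0=\log(2Z)$ exactly $d+1$ times. This proves (i).

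(ii) Put $t_{-1}=0$, $t_0=N$ and $t_{i+1}=\lceil\exp\sqrt{t_i}\,\rceil$, where $N\ge36$ is a large integer. Then $t_{i-1}\le(\log t_i)^2$, and induction gives $\sqrt{t_i}\ge6\,\mathrm{tow}(i)$.

Let $A_J$ be the event that node $J$ stops at each of its first $N$ visits and that $\zeta_{J+i+1}\le t_i^{1/4}$ for all $i\ge0$. For large $N$ it has positive probability, by Markov's inequality and independence. As in Step 2 above, almost surely some $A_J$ occurs with $2^{1-J}<\varepsilon$. Let $J$ be the least such index.

We claim that $C_{J+i}(t_i)\le t_{i-1}$ for all $i\ge0$. This holds for $i=0$. Suppose it holds for $i$. Action $C$ at node $J+i+1$ pays 0 whenever node $J+i$ stops. During its first $t_i$ uses, its valuation is therefore at most $1+ct_{i-1}$. Consequently,
$$\tau^C_{J+i+1}(t_i)\ge\frac{t_i-t_i^{11/12}}{1+c(\log t_i)^2}.$$
Action $S$ always pays $b>0$, so the estimate of Lemma 1 applies to it and gives
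$$\tau^S_{J+i+1}(t_{i+1})\le(\log t_{i+1})/b+\kappa\zeta_{J+i+1}\le\kappa\sqrt{t_i}.$$
If $N$ is large, the second bound is below the first for every $i$. Node $J+i+1$ then stops $t_{i+1}$ times before its $t_i$-th continuation, which proves the claim.

Let $d\ge J$, and apply the claim successively at the nodes $d,d-1,\dots,J$. None of the first $t_{d-J}$ plays of $\Gamma_d$ continues at $J$. Throughout these periods the SPE path is never played, and $q_t\le2^{1-J}<\varepsilon$. Hence $\min\{H,T^-\}>\mathrm{tow}(d-J)$.

It remains to choose $D$ with $\mathbb P(J\le D)>p$. The statement about generic games follows from the perturbation argument of Corollary 1. **QED**
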